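\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Xh}{\hat X}
\newcommand{\Hh}{\hat H}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\epsilon}
\newcommand{\nn}[1]{\|#1\|_n}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\begin{document}
\title{The price of not knowing the source in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lagrangian minimum entropy pursuit (L-MEP) uses no source model, the quantized MAP (Q-MAP) decoder is given one, and asymptotically the two need the same sampling rate. This paper determines what the model is worth at finite sample sizes. A signal of length $n$ is observed through $Rn$ Gaussian measurements with noise level $\sigma$, and the decoder holds $N$ clean training samples. The $b$-bit quantization of the source has $k$-th order conditional entropy at most $db+O(1)$, where $0<d<R<1$, and obeys a mild concentration condition. We prove that the minimax root mean square error is, up to constant factors,
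\[
(n+N)^{-\frac{R-d}{kR+d}}+\sigma^{1-d/R}.
\]
It is attained by L-MEP when $N\le n$, and by Q-MAP with clipped empirical weights when $N>n$. In the noiseless case, adaptively designed measurements cannot improve the exponent. The result extends to general entropy profiles. For memoryless sources we also find the learning curve of each individual distribution. One parameter-free decoder attains it, up to a small loss in sampling rate and a polylogarithmic factor in sample size.
\end{abstract}

\section{Introduction}

Suppose that $X=(X_1,\ldots,X_n)$ is drawn from a stationary source and observed through about $Rn$ random linear measurements, where $R<1$. Two kinds of decoders exist for general sources. The Bayesian decoder Q-MAP \cite{qmap} scores a quantized candidate with weights computed from the source distribution. The universal decoder L-MEP \cite{zbd,jp}, which grew out of complexity-based recovery \cite{jmb}, scores it by its conditional empirical entropy. For suitably mixing sources, both have vanishing error once $R$ exceeds the information dimension of the source.

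Jalali \cite{links} explained this coincidence by showing that the Q-MAP cost is a linearization of the L-MEP cost. That paper also proposed estimating the weights from training data, and proved that recovery survives if the estimates are accurate. Two matters were left open:
\begin{enumerate}
\item[i)] How much training data is needed, and must the weights really be accurate?
\item[ii)] What does a universal decoder lose before the limit $n\to\infty$ is taken?
\end{enumerate}

We show that these questions have one answer. Consider sources whose $b$-bit quantizations have $k$-th order conditional entropy at most $db+O(1)$. With $N$ training samples and noise level $\sigma$, the minimax error per coordinate is of exact order
\begin{equation}\label{eq:headline}
(n+N)^{-\frac{R-d}{kR+d}}+\sigma^{1-d/R}.
\end{equation}
A decoder that knows the source incurs only the second term. Formula \eqref{eq:headline} has three consequences.
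\begin{enumerate}
\item[i)] Up to a constant, a coordinate seen only through compressed measurements is worth as much as a clean training sample.
\item[ii)] Knowing the source improves the order of the minimax error exactly when $n+N\ll\sigma^{-(k+d/R)}$.
\item[iii)] Without noise, error $\e$ requires $n+N\asymp\e^{-(kR+d)/(R-d)}$. The data requirement is therefore exponential in $1/(R-d)$, even for memoryless sources.
\end{enumerate}

Earlier work is mainly about thresholds. Wu and Verd\'u \cite{wv} identified the role of information dimension for memoryless sources, and Gutman and \'Spiewak \cite{gs} proved a converse to \cite{jp} under a regularity assumption. Finite-length guarantees are available when the decoder is supplied with a compression code \cite{jm,rjep} or an approximate prior \cite{jkdp}. In particular, an upper bound like the second term of \eqref{eq:headline} follows from the method of \cite{jm}. We are not aware of an earlier minimax rate for the case in which the source has to be learned.

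The analyses in \cite{jp,qmap,links} take $b$ of order $\log\log n$, which is a resolution of only a power of $1/\log n$. Their counting argument can be pushed until the table of $2^{(k+1)b}$ weights is about as large as the data. This gives the exponent $(1-d/R)/(k+1)$. For $k=0$ that is less than one, whereas the true exponent $R/d-1$ can be arbitrarily large. To reach \eqref{eq:headline} we quantize so finely that the table is polynomially larger than the data, and we count low-entropy sequences only near the signal. Local counting is a classical device in estimation \cite{lecam}. Our count uses the patterns of \cite{osz}. The converses combine the energy method for projections \cite{kaufman}, also used in \cite{gs}, with the effect of unseen probability mass \cite{good}.

Section \ref{sec:back} sets up the problem. Section \ref{sec:minimax} states the minimax results, and Section \ref{sec:inst} treats individual memoryless sources. All proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

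\section{Background}\label{sec:back}

\subsection{Notation}
Logarithms are in base two. For $x\in[0,1)$, let $[x]_b=2^{-b}\lfloor2^bx\rfloor$, and let $\Xc_b$ be the set of these $2^b$ values. Vectors are quantized coordinatewise. The level sets of $[\cdot]_b$ are the dyadic intervals, or cubes, of level $b$. We write $u_i^j=(u_i,\ldots,u_j)$. For $v$ in $\mathbb R^n$ or $\mathbb R^m$, let $\nn{v}=\|v\|_2/\sqrt n$.

Fix $R\in(0,1)$ and let $m=\lceil Rn\rceil$. The signal $X\in[0,1)^n$ is observed as
\[
Y=AX+\sigma Z,\qquad 0\le\sigma\le1.
\]
Here $A\in\mathbb R^{m\times n}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and $Z$ is standard normal. They are independent of each other, of $X$, and of any training data. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change from line to line.

\subsection{L-MEP and Q-MAP}
Fix an order $k\ge0$. A \emph{kernel} is a nonnegative function $q(a_{k+1}|a^k)$ on $\Xc_b^{k+1}$ whose sum over $a_{k+1}$ is at most one for each \emph{context} $a^k$. For weights $w$ on $\Xc_b^{k+1}$ and $u\in\Xc_b^n$, put
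\[
c_w(u)=\frac1{n-k}\sum_{i=k+1}^nw(u_{i-k}^i).
\]
The conditional empirical entropy of $u$ is
\begin{equation}\label{eq:tangent}
\Hh_k(u)=\min_q c_{-\log q}(u).
\end{equation}
This identity is the link between the two decoders studied in \cite{links}. Both have the form
\begin{equation}\label{eq:dec}
\Xh\in\argmin_{u\in\Xc_b^n}\big[f(u)+4^b\nn{Au-Y}^2\big].
\end{equation}
L-MEP takes $f=\Hh_k$, and Q-MAP takes $f=c_w$.

\begin{definition}
A cost $f$ has \emph{ceiling} $W\in[1,\infty]$ in either of the following cases:
\begin{enumerate}
\item[a)] $f=c_w$ with $w=\min\{-\log q,W\}$ for some kernel $q$;
\item[b)] $f=\Hh_k$ and $W=\log n-kb$.
\end{enumerate}
\end{definition}
Ordinary Q-MAP is case a) with $W=\infty$. In case b), $W$ is what $\Hh_k$ charges for a symbol that occurs once in a context of average frequency.

\subsection{Entropy profiles}
The upper $k$-th order information dimension of a stationary source \cite{jp} is
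\[
\limsup_{b\to\infty}\frac1bH([X_{k+1}]_b\mid[X_1^k]_b).
\]
A finite-length statement needs a non-asymptotic version of this quantity. Fix $d_0\in(0,1)$. A \emph{profile} is a function $h$ on the nonnegative integers with $h(0)=0$ and $d_0\le h(b+1)-h(b)\le1$. The main example is $h(b)=db$.

\begin{definition}
The class $\Pc_k(h,K)$ consists of the stationary sources with values in $[0,1)$ such that, for every $b\ge1$, some kernel $q_b$ satisfies
\begin{equation}\label{eq:class}
\E\big(c_{-\log q_b}([X_1^n]_b)-h(b)-K\big)_+\le \frac{Kb}{\sqrt n}\qquad\text{for all }n>k.
\end{equation}
\end{definition}
Letting $n\to\infty$ shows that $H([X_{k+1}]_b\mid[X_1^k]_b)\le h(b)+K$. Conversely, take a source with this entropy bound that is memoryless or has summable maximal correlation coefficients. Then \eqref{eq:class} holds, possibly with a larger $K$, for the true conditional law $q_b$. Indeed, $-\log q_b$ then has second moment $O(b^2)$.

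\subsection{Training data and minimax error}
The decoder receives $A$, $Y$, and $N$ independent copies of $X_1^{k+1}$ that are independent of the signal. The universal problem is $N=0$. By convention, $N=\infty$ means that the decoder knows the source. Fix $\eta\in(0,1/2]$. The \emph{minimax error} $\Ec(n,N,\sigma)$ is the infimum of those $\e$ for which some decoder satisfies
\[
\Prob(\nn{\Xh-X}>\e)\le\eta\quad\text{for every source in }\Pc_k(h,K).
\]
We write $S=n+N$ and $L=\log S$.

\section{From consistency to the minimax rate}\label{sec:minimax}

We begin with a guarantee for individual signals.

\begin{theorem}\label{thm:ind}
There are constants $c,C$, depending only on $R$, with the following property. Let $1\le b\le n$, $k<n$, $kb\le n$ and $\sigma\le2^{-b}$. Let $f$ have ceiling $W$, and let $X=x$ be a fixed signal such that $f([x]_b)$ is finite and
\[
f([x]_b)/R\le W-C.
\]
Then, with probability at least $1-e^{-cn}$, every solution of \eqref{eq:dec} satisfies
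\[
\nn{\Xh-x}\le C\,2^{f([x]_b)/R-b}.
\]
\end{theorem}
See Section \ref{pf:ind} for the proof. For L-MEP, the hypothesis reads $n\ge C\,2^{kb+\Hh_k([x]_b)/R}$. Thus about $2^{\Hh_k/R}$ samples per context suffice, although each context has $2^b$ possible successors.

\begin{question}
Can the weights of Q-MAP be learned from equally few samples?
\end{question}

Let $N(a^{k+1})$ count the training samples that quantize to $a^{k+1}$, and let $N(a^k)=\sum_{a_{k+1}}N(a^{k+1})$. Define
\begin{equation}\label{eq:learn}
\hat w(a^{k+1})=\min\Big\{\log\frac{N(a^k)}{N(a^{k+1})},\ W\Big\},\qquad W=\log N-kb,
\end{equation}
with $\hat w(a^{k+1})=W$ if $N(a^{k+1})=0$. In the regime of interest $W<b$. Every symbol, seen or unseen, is then cheaper than under the uniform distribution. So $\hat w$ is not the negative log-likelihood of any source, and accuracy in the sense of \cite{links} is not the aim. A one-sided bound suffices.

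\begin{theorem}\label{thm:learn}
For every stationary source, every kernel $q$ and every $t>0$,
\[
\Prob\big(c_{\hat w}([X]_b)>c_{-\log q}([X]_b)+t\big)\le6\cdot2^{-t}.
\]
\end{theorem}
See Section \ref{pf:learn} for the proof. These two theorems suggest defining
\begin{equation}\label{eq:star}
b_*=\max\{b\ge0:\ kb+h(b)/R\le L,\ \ 2^{-b}\ge\sigma\},\qquad
\e_*=\min_{0\le b\le b_*}2^{h(b)/R-b}.
\end{equation}

\begin{question}
Can any decoder do better than $\e_*$?
\end{question}

Our main result is that none can, apart from a constant factor.

\begin{theorem}\label{thm:main}
There is $K_0=K_0(k,R,d_0)$ such that, for every $K\ge K_0$, the following holds with a constant $C=C(k,R,d_0,K,\eta)$. For all large $n$, all profiles $h$, all $0\le N\le\infty$ and all $\sigma\in[0,1]$ with $b_*\le n^{1/3}$,
\[
\e_*/C\le\Ec(n,N,\sigma)\le C\e_*.
\]
The upper bound is attained by L-MEP if $N\le n$, by Q-MAP with the weights \eqref{eq:learn} if $n<N<\infty$, and by Q-MAP with the weights $-\log q_b$ if $N=\infty$. The lower bound already holds for the finite-alphabet ergodic Markov chains of order $k$ in the class.
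\end{theorem}
See Section \ref{pf:main} for the proof. For $h(b)=db$ with $d<R$,
\[
b_*=\Big\lfloor\min\Big\{\frac{L}{k+d/R},\ \log\frac1\sigma\Big\}\Big\rfloor,
\]
and $\e_*$ has the order \eqref{eq:headline}. The condition $b_*\le n^{1/3}$ holds whenever $\log N=o(n^{1/3})$ or $\sigma\ge2^{-n^{1/3}}$.

The hard sources show how far apart the two problems can be. Their alphabets are finite, so a decoder that knows the source recovers the signal exactly from one noiseless Gaussian measurement. A decoder that must learn the source has error of order $\e_*$ after $Rn$ measurements. Choosing the measurements differently does not change the exponent.

\begin{theorem}\label{thm:design}
In the setting of Theorem \ref{thm:main}, let $\sigma=0$ and $N<\infty$. Let the $m$ rows of $A$ be chosen one at a time, as arbitrary measurable functions of the training data and of the earlier measurements. For every such scheme and every decoder, some source in $\Pc_k(h,K)$ has
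\[
\Prob\big(\nn{\Xh-X}>\e_*2^{-C\sqrt L}\big)>1/2.
\]
\end{theorem}
See Section \ref{pf:design} for the proof.

\begin{remark}
For $N<\infty$, the decoder need not know $k$, $h$ or $\sigma$. Following \cite{ward}, hold out $\lceil\sqrt n\rceil$ rows. Run both decoders on the other rows for all $k,b\le n^{1/3}$, and keep the output with the smallest held-out residual. The squared residual of a candidate $u$ is $\nn{u-X}^2+\sigma^2$ times a $\chi^2$ variable with $\lceil\sqrt n\rceil$ degrees of freedom. By a union bound, selection loses only a constant factor in this quantity, with probability tending to one. Since $\sigma\le\e_*$, and since the lost rows change $h(b)/R$ by $o(1)$, the bound $C\e_*$ persists.
\end{remark}

\section{The learning curve of a memoryless source}\label{sec:inst}

The hard source in Theorem \ref{thm:main} depends on the sample size, and particular sources can be much easier.

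\begin{question}
What is the price of learning one given distribution?
\end{question}

Let the source be i.i.d.\ with an arbitrary law $P$ on $[0,1)$, and let the training data be $N<\infty$ further draws from $P$. Assume $2^{-n}\le\sigma\le1$, and put $B=\lfloor\log(1/\sigma)\rfloor$. For a dyadic interval $I$ with $P(I)>0$, let $e(I)\in[0,1]$ be the entropy of the next binary digit of $X_1$, given $X_1\in I$. Summing over the intervals of level $s$, define
\[
d_S(s)=\sum_{I:\,P(I)\ge1/S}P(I)e(I)+\sum_{I:\,P(I)<1/S}P(I).
\]
Let $J(R,S)$ be the smallest maximizer, over $0\le b\le B$, of
\begin{equation}\label{eq:pot}
\sum_{s=0}^{b-1}\big(R-d_S(s)\big).
\end{equation}
For $S=\infty$, the sum \eqref{eq:pot} equals $Rb-H([X_1]_b)$. A finite sample changes it in one way: intervals too unlikely to be seen count as having full dimension.

No lower bound can hold for a single $P$, because a decoder could have $P$ built in. As in competitive distribution estimation \cite{os,vv}, we compare with decoders that know $P$ up to relabeling. A \emph{rearrangement} of $P$ is obtained by choosing, at each node of the binary tree of dyadic intervals, whether to exchange its two subtrees. This leaves $d_S$ unchanged.

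\begin{theorem}\label{thm:inst}
Let $\kappa=\lceil\log^2n\rceil$. For every $\gamma>0$ there is $C=C(R,\gamma)$ such that the following hold with probability tending to one, uniformly in $P$, $N$ and $\sigma$.
\begin{enumerate}
\item[a)] One decoder, which depends on none of $P$, $\sigma$ and $\gamma$, achieves
\[
\nn{\Xh-X}\le C\,2^{-J(R-\gamma,\ S/\kappa^3)}.
\]
\item[b)] For every decoder, even one designed for $P$, there is a rearrangement of $P$ under which
\[
\nn{\Xh-X}+\sigma\ge C^{-1}2^{-J(R+\gamma,\ \kappa S)}.
\]
\end{enumerate}
\end{theorem}
See Section \ref{pf:inst} for the decoder and the proof.

For example, let $P$ mix an atom at an unknown location with the uniform law, the latter having weight less than $R$. Then $J=B-O(1)$, and the error is $O(\sigma)$ without any training. In contrast, let $P$ be a Cantor law in which $\lfloor db\rfloor$ of the first $b$ digits are independent fair bits and the rest are zero, with $0<d<R$. Then $J=\min\{B,L/d\}+O(1)$. Over its rearrangements, the best value of $\nn{\Xh-X}+\sigma$ is $S^{-1/d}+\sigma$, up to powers of $\log n$.

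\section{Proofs}\label{sec:proofs}

We use three elementary facts, with constants depending only on $R$.
\begin{enumerate}
\item[(F1)] For fixed $v\ne0$ and $z$, $\Prob(\nn{Av-z}\le t)\le(Ct/\nn v)^m$. This follows by multiplying the largest value of the $\mathcal N(0,\nn v^2I_m)$ density by the volume of the ball, which is at most $(Ct)^m$.
\item[(F2)] A ball of $\nn\cdot$-radius $2^{-s}$ meets at most $C^n$ dyadic cubes of level $s$. This follows by comparing volumes.
\item[(F3)] If $\sigma\le2^{-b}$, then $\nn{A[X]_b-Y}\le2^{1-b}$ except with probability $e^{-cn}$. Indeed, given $X$, this vector has i.i.d.\ centered normal entries of variance at most $2\cdot4^{-b}$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:ind}}\label{pf:ind}

\begin{lemma}\label{lem:count}
Let $f$ have ceiling $W$, and let $kb\le n$. For $x\in[0,1)^n$ and $s,H\ge0$, the number of $u\in\Xc_b^n$ with $f(u)\le H$ and $\nn{u-x}\le2^{s-b}$ is at most
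\[
C^n\,2^{n(H+2)\max\{1,\,s/W\}},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
If $W=\infty$, the claim follows from $\sum_u2^{-(n-k)f(u)}\le2^{kb}$. So let $W<\infty$.

Let $g_i$ be the probability mass function on $\Xc_b$ proportional to $\exp(-4^{b-s}(a-x_i)^2)$. Its normalizing sum is at most $1+\sqrt\pi\,2^s\le3\cdot2^s$. Hence, for each $u$ being counted and each set $T$ of positions,
\begin{equation}\label{eq:g}
\prod_{i\in T}g_i(u_i)\ge(3e)^{-n}2^{-s|T|}.
\end{equation}
We will assign to every $u\in\Xc_b^n$ a set $T(u)\subset\{k+1,\ldots,n\}$ such that
\begin{gather}
W|T(u)|\le n(f(u)+2),\label{eq:T1}\\
\sum_{u}2^{-nf(u)+W|T(u)|}\prod_{i\in T(u)}g_i(u_i)\le C^n.\label{eq:T2}
\end{gather}
By \eqref{eq:g} and \eqref{eq:T1}, each $u$ being counted contributes at least
\[
(3e)^{-n}\,2^{-nH-(s-W)_+\,n(H+2)/W}
\]
to the sum in \eqref{eq:T2}. This proves the lemma.

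\emph{Clipped weights.} Let $T(u)$ be the set of positions whose weight equals $W$. Then \eqref{eq:T1} is immediate. The summand in \eqref{eq:T2} is at most $\prod_{i>k}\big(q(u_i|u_{i-k}^{i-1})+g_i(u_i)\big)$. Summing over $u_n,u_{n-1},\ldots$ in turn gives at most $2^{n+kb}\le4^n$.

\emph{Empirical entropy.} Let $T(u)$ be the set of $i$ at which the word $u_{i-k}^i$ occurs for the first time. For each context $a$ occurring in $u$, list the symbols that follow it, and rename them $1,2,\ldots,\nu_a$ in order of first appearance. Call the resulting string the pattern $\pi_a$. Then $|T(u)|=\sum_a\nu_a$. Let $\rho(\pi)$ be the probability of a string $\pi$ under i.i.d.\ sampling from its own empirical distribution. Then
\[
2^{-(n-k)\Hh_k(u)}=\prod_a\rho(\pi_a).
\]
The sum of $\rho$ over all strings with a given vector of counts is at most one. We use this twice.

First, at least $\nu_a!$ strings have the same counts as $\pi_a$, so $\nu_a!\,\rho(\pi_a)\le1$. Second, a pattern with $\nu$ symbols has $\nu!$ distinct relabelings, and there are $2^{l-1}$ vectors of positive counts with sum $l$. Therefore
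\begin{equation}\label{eq:pat}
\sum_{\text{patterns }\pi\text{ of length }l}\nu(\pi)!\,\rho(\pi)\le2^{l}.
\end{equation}
There are at most $2^{kb}$ contexts. Write $T=T(u)$. The bound $\nu!\ge(\nu/e)^\nu$ and the convexity of $t\log t$ give
\begin{equation}\label{eq:fact}
\prod_a\nu_a!\ge\Big(\frac{|T|}{e2^{kb}}\Big)^{|T|}
=2^{W|T|}\Big(\frac{|T|}{en}\Big)^{|T|}\ge e^{-n}2^{W|T|}.
\end{equation}
Together with $\nu_a!\,\rho(\pi_a)\le1$, this proves \eqref{eq:T1}.

By \eqref{eq:fact}, the summand in \eqref{eq:T2} is at most
\[
e^n\prod_a\nu_a!\,\rho(\pi_a)\ \prod_{i\in T}g_i(u_i).
\]
Fix $u_1^k$ and the list of patterns, ordered by the first appearance of their contexts. These data and $u_1^{i-1}$ determine whether $i\in T$. If $i\notin T$, they also determine $u_i$. So the sum of $\prod_{i\in T}g_i(u_i)$ over all compatible $u$ is at most one. There are $2^{kb}$ choices of $u_1^k$ and at most $2^n$ choices of the list of pattern lengths. Summing over the patterns by \eqref{eq:pat} proves \eqref{eq:T2}.
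\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
Put $H=f([x]_b)+4$. On the event in (F3), the minimum in \eqref{eq:dec} is at most $H$. So for any minimizer $u$ there is an integer $t\in[0,H]$ with
\[
f(u)\le H-t,\qquad \nn{Au-Y}\le2^{-b}\sqrt{t+1}.
\]
For an integer $s\in[1,b]$, consider the shell $2^{s-1-b}<\nn{u-x}\le2^{s-b}$. By Lemma \ref{lem:count} and (F1), the probability that this shell contains such a $u$ is at most
\[
\sum_{0\le t\le H}C^n2^{n(H-t+2)\max\{1,s/W\}}\big(C\sqrt{t+1}\,2^{-s}\big)^m
\le2^{n[(H+2)\max\{1,s/W\}-Rs+C_1]}.
\]
Here we used $(t+1)^{m/2}\le2^{nt/2}$, and $C_1>0$ depends only on $R$.

Let $s_0=(H+C_1+3)/R$. If the constant in the hypothesis is large enough, then $s_0\le W$. For $s\ge s_0$ we then have $\max\{1,s/W\}\le s/s_0$, so the bracket in the exponent is at most
\[
-(C_1+1)\frac{s}{s_0}+C_1\le-1.
\]
All candidates satisfy $\nn{u-x}\le1$. A union bound over at most $n$ shells gives $\nn{\Xh-x}\le2^{s_0-b}$ with the stated probability.
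\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}\label{pf:learn}

Let $P$ denote the law of $[X_1^{k+1}]_b$, and take $a=a^{k+1}$ with $P(a)>0$. By Chebyshev's inequality, $N(a)<NP(a)/2$ has probability at most $4/(NP(a))$. On this event use $\hat w(a)\le W$, and otherwise use the first term in \eqref{eq:learn}. This gives
\[
\E\,2^{\hat w(a)}\le\frac{2P(a^k)+4\cdot2^{-kb}}{P(a)}.
\]
The signal is independent of the training data. By Jensen's inequality and stationarity,
\[
\E\,2^{c_{\hat w}([X]_b)-c_{-\log q}([X]_b)}
\le\sum_aP(a)q(a_{k+1}|a^k)\,\E\,2^{\hat w(a)}
\le\sum_{a^k}\big(2P(a^k)+4\cdot2^{-kb}\big)=6.
\]
Markov's inequality completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\emph{Upper bound.} Let $b_0$ attain the minimum in \eqref{eq:star}, and put $b=\min\{b_0,b_*-C'\}$ for a large integer constant $C'$. Then $b\ge b_0-C'$. If $b\le0$, then $\e_*\ge2^{-C'}$ and any output in $[0,1)^n$ suffices. Otherwise
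\begin{equation}\label{eq:choice}
2^{h(b)/R-b}\le2^{C'}\e_*,\qquad kb+h(b)/R\le L-d_0C'.
\end{equation}
Each of the three decoders in the theorem has ceiling $W\ge L-1-kb$. By \eqref{eq:class} and $b\le n^{1/3}$, we have $c_{-\log q_b}([X]_b)\le h(b)+K+1$ with probability $1-o(1)$. By \eqref{eq:tangent} for L-MEP, and by Theorem \ref{thm:learn} for the learned weights,
\[
f([X]_b)\le h(b)+K+1+\log(12/\eta)
\]
with probability at least $1-\eta/2-o(1)$. If $C'$ is large, \eqref{eq:choice} then gives the hypothesis of Theorem \ref{thm:ind}. Applying that theorem conditionally on the signal and the training data proves the upper bound.

\medskip
The lower bound rests on the following lemma, which is used again in Section \ref{pf:inst}.

\begin{lemma}\label{lem:conv}
There is $C_2=C_2(R)$ with the following property. Let $j\ge0$ and $r\ge1$ be integers, let $B\ge j+r$ be an integer or $\infty$, and let $2^{-B-1}\le\sigma\le2^{-j}$. Let $\Gc$ be side information that determines $[X]_j$, with $(X,\Gc)$ independent of $(A,Z)$. Let $2^{-\iota_s}$ be the conditional probability, given $\Gc$, of the realized value of $[X]_s$. Let $E$ be the event that
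\begin{equation}\label{eq:frost}
\iota_s\ge(m+1)(s-j)+C_2n\quad\text{for all integers }s\in[j+r,B].
\end{equation}
Then every decoder that uses $A$, $Y$ and $\Gc$ satisfies
\[
\Prob\big(E,\ \nn{\Xh-X}\le2^{-j-r}\big)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
Condition on $\Gc$, and let $\mu$ be the law of $X$ restricted to $E$. By \eqref{eq:frost} and (F2), for $j+r\le s\le B$, every ball of radius $2^{-s}$ has $\mu$-mass at most $C^n2^{-(m+1)(s-j)-C_2n}$.

First let $\sigma>0$. For a cube $Q$ of level $j+r$, let $p_Q$ be the density of $Y$, given $A$, under the restriction of $\mu$ to $Q$. Gaussian integration gives
\[
\E_A\sum_Q\int p_Q^2=\sum_Q\iint_{Q\times Q}\big(2\pi(2\sigma^2+\nn{x-x'}^2)\big)^{-m/2}\,d\mu(x)\,d\mu(x').
\]
Split the pairs according to $2^{-s-1}<\nn{x-x'}\le2^{-s}$ for $j+r\le s<B$. If $B<\infty$, bound the integrand on the remaining pairs using $\sigma\ge2^{-B-1}$. If $B=\infty$, the remaining pairs have mass zero. We obtain
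\begin{equation}\label{eq:energy}
\E_A\sum_Q\int p_Q^2\le\sum_{s=j+r}^BC^n2^{sm}\,2^{-(m+1)(s-j)-C_2n}\le C^n2^{jm-C_2n}.
\end{equation}
If $\sigma=0$, then $B=\infty$, and \eqref{eq:energy} holds at every positive noise level. By Fatou's lemma and weak compactness in $L^2$, the noiseless measures also have densities $p_Q$ satisfying \eqref{eq:energy}.

Let $\Bc=\{y:\nn{y-A[X]_j}\le2^{1-j}\}$. This ball has volume at most $(C2^{-j})^m$. By (F3), it contains $Y$ except with probability $e^{-cn}$. Let $\Bc_Q$ be the set of $y\in\Bc$ for which the output of the decoder is within $2^{-j-r}$ of a point of $Q$. By (F2), the volumes of the sets $\Bc_Q$ add up to at most $C^n2^{-jm}$. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[
\Prob\big(E,\ \nn{\Xh-X}\le2^{-j-r},\ Y\in\Bc\big)\le\E_A\sum_Q\int_{\Bc_Q}p_Q\le\big(C^n2^{-C_2n}\big)^{1/2}.
\]
The constant $C$ does not depend on $C_2$, so it suffices to take $C_2$ large.
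\end{proof}

\emph{Step 1: the sources.} Put
\[
j=\lceil\log(1/\e_*)\rceil,\quad \Lambda=b_*+1,\quad p=R+\frac{1-R}{2\Lambda},\quad \ell=\lceil1/d_0\rceil,\quad t_*=\lceil2\log n\rceil.
\]
Then $0\le j\le b_*$, so $\sigma\le2^{-j}$. Also
\begin{equation}\label{eq:jprop}
s-j\le h(s)/R\quad\text{for }0\le s\le b_*.
\end{equation}
Let $r\ge1$ be an integer constant, fixed in Step 4. Call the binary digits in positions $1,\ldots,j$ \emph{coarse}, the next $r$ digits \emph{middle}, and all later digits \emph{fine}.

We choose a level $b\ge j+r$, a finite set $F$ of fine positions, and a table $\phi$. The table assigns a bit to each pair consisting of a context in $\Xc_b^k$ and a finite binary string. There are two cases.
\begin{itemize}
\item \emph{Case A:} $k\Lambda+h(\Lambda)/R>L$. Let $b$ be the least integer $b\ge j+r$ such that $v=b-j-r$ satisfies $kb+v\ge L$. Let
\[
F=\{j+r+1,\ldots,b\}\cup\{b+\ell t:1\le t\le t_*\}.
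\]
The entries of $\phi$ are independent fair bits.
\item \emph{Case B:} otherwise. Then $\sigma>2^{-b_*-1}$. Let $b=\max\{b_*,j+r\}$, $F=\{j+r+1,\ldots,b\}$ and $\phi\equiv0$.
\end{itemize}
A \emph{draw with context $a$} generates the fine digits in order. A digit in $F$ is a fresh fair bit. Any other digit is the entry of $\phi$ at $a$ and the fine digits generated so far. Almost surely, $\phi$ allows no draw that ends in an infinite run of ones.

Given $\phi$, the source forms $X_i$ by three independent mechanisms:
\begin{itemize}
\item With probability $1/\Lambda$ the coarse digits are fresh fair bits. Otherwise they are copied from $X_{i-k}$.
\item The middle digits are fresh fair bits.
\item With probability $p$ the fine digits are a new draw with context $[X_{i-k}^{i-1}]_b$. Otherwise they are copied from $X_{i-k}$.
\end{itemize}
For $k=0$, copied digits are set to zero.

The first $b$ digits do not involve $\phi$. For $k\ge1$ they form $k$ independent interleaved chains with uniform stationary law. We use the stationary version, in which every context is uniform on $\Xc_b^k$. Since $F$ is finite, the source has a finite alphabet. It is Markov of order $k$, and it forgets its state after $2k$ consecutive steps without copying. So it is irreducible and aperiodic on its support.

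\emph{Step 2: the sources lie in the class.} Let $F_s=|F\cap[1,s]|$. We claim that
\begin{equation}\label{eq:Fs}
RF_s\le h(s)+k+1\ \text{ for all }s,\qquad |F|\le C\Lambda.
\end{equation}
In Case B this follows from \eqref{eq:jprop} and the monotonicity of $h$.

In Case A, \eqref{eq:jprop} handles $s\le\min\{b,b_*\}$. If $\max\{b_*,j+r\}<s\le b$, the minimality of $b$ gives
\[
h(s)/R>L-ks\ge L-kb>v-k-1\ge F_s-k-1.
\]
For $s>b$ we have $F_s-F_b\le(s-b)/\ell\le h(s)-h(b)$. Finally, $|F|\le CL$ and $L<(k+1/R)\Lambda$. This proves \eqref{eq:Fs}.

Fix a level $s$. Under each of the four choices of what is copied, the law of $[X_i]_s$ given the past depends only on $[X_{i-k}^{i-1}]_s$. This holds because $\phi$ affects the first $s$ digits only when $s>b$. Let $q_s$ be the average of these four kernels. The weight $-\log q_s$ at time $i$ is at most $2$ plus the number of fresh digits among the first $s$. These numbers are i.i.d.\ in $i$ and lie in $[0,s]$. By \eqref{eq:Fs}, their mean is at most
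\[
j/\Lambda+r+pF_s\le h(s)+r+C.
\]
The average of $n'-k$ of them has standard deviation at most $s\sqrt{(k+1)/n'}$, for every $n'>k$. Thus \eqref{eq:class} holds for all $K\ge K_0$, where $K_0$ depends only on $k$, $R$ and $r$.

\emph{Step 3: the data reveal little of the table.} Let $T$ be the set of times in $\{1,\ldots,n\}$ at which a new draw is made. The side information $\Gc$ consists of
\begin{itemize}
\item the set $T$ and the coarse digits of $X$;
\item the training samples and $X_{1-k}^0$;
\item the contexts of the at most $(k+1)N+k$ draws that produced the fine digits of those samples and of $X_{1-k}^0$.
\end{itemize}
Consider Case A. Call a digit of the draw at time $i\in T$ \emph{forced} if it reads an entry of $\phi$ already read by a draw in $\Gc$ or by a draw at an earlier time in $T$. Let $D_i$ be the number of forced digits, with $D_i=0$ for $i\notin T$, and let $D=\sum_iD_i$.

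Let $0\le t\le t_*$. If $D_i>\ell t$, then some forced digit has position greater than $b+\ell t$. So the draw has the same context as one of those earlier draws, and agrees with it in its first $v+t$ fresh bits. Given the contexts and the earlier draws, agreement with a specified draw has probability $2^{-v-t}$.

A training draw has the same context as time $i$ with probability $2^{-kb}$. Now let $1\le i'<i$ and $k\ge1$. Suppose each interleaved chain renews both its coarse digits and its fine digits during $[i',i-1]$. Then the context at $i$ is uniform and independent of the context at $i'$. This supposition fails with probability at most
\[
2k\big(1-\min\{p,1/\Lambda\}\big)^{\lfloor(i-i')/k\rfloor},
\]
and these probabilities sum over $i'$ to at most $C\Lambda$. Including the $k$ initial draws, we obtain
\[
\Prob(D_i>\ell t)\le\big[((k+1)N+n)2^{-kb}+Ck\Lambda\big]2^{-v-t}.
\]
This bound also holds for $k=0$.

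Since $kb+v\ge L$, the first term contributes at most $(k+1)2^{-t}$. For $k\ge1$, the bounds $j\le(1-d_0)b_*+1$ and $kb_*\le L$ give
\[
(k+1)v\ge L-k(j+r)\ge d_0L-k(r+1).
\]
Also $\Lambda\le L/d_0+1$ and $L\ge\log n$, so $\Lambda2^{-v}\to0$. For large $n$ we conclude that
\[
\Prob(D_i>\ell t)\le(k+2)2^{-t},\qquad0\le t\le t_*.
\]
Hence all $D_i$ are at most $\ell t_*$ with probability $1-o(1)$, and $\E\min\{D_i,\ell t_*\}\le2\ell(k+2)$. By Markov's inequality,
\begin{equation}\label{eq:D}
\Prob\big(D\le8\ell(k+2)n\big)\ge3/4-o(1).
\end{equation}

\emph{Step 4: conclusion.} In Case A, fix $s\ge j+r$ and reveal $[X_1]_s,\ldots,[X_n]_s$ digit by digit, given $\Gc$. Whether a digit is forced is determined by what has already been revealed. Every middle digit, and every digit of a new draw that is not forced, is conditionally a fair bit. Therefore
\begin{equation}\label{eq:iota}
\iota_s\ge rn+|T|(s-j-r)-D.
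\end{equation}
In Case B the same bound holds with $D=0$, for $j+r\le s\le b$.

Since $|T|$ is binomial with parameters $n,p$, and $\Lambda\le n^{1/3}+1$, we have $|T|\ge m+1$ with probability $1-o(1)$. Then
\[
\iota_s\ge(m+1)(s-j)+r(n-m-1)-D.
\]
Choose $r$ so that $r(1-R)/2\ge C_2+8\ell(k+2)$. By \eqref{eq:D}, the event \eqref{eq:frost} has probability at least $3/4-o(1)$, with $B=\infty$ in Case A and $B=b$ in Case B.

Lemma \ref{lem:conv} now shows that any decoder has error above $2^{-j-r}\ge2^{-r-1}\e_*$ with probability greater than $1/2$, on average over $\phi$. So the same holds for some fixed $\phi$. When $N=\infty$ we are in Case B, where the source is not random, and the bound applies to a decoder that knows it. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:design}}\label{pf:design}

Put $\gamma=L^{-1/2}$ and $R'=R+\gamma$. Use the sources of Steps 1--3 with $R'$ in place of $R$ and with $r=1$. Since $\sigma=0$, we are in Case A.

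We first compare the two values of $\e_*$. Suppose $ks+h(s)/R'\le L$. Then $h(s)/R\le h(s)/R'+C\gamma L$. Because $h$ grows by at least $d_0$ per level, decreasing $s$ by at most $C\gamma L$ gives a level that is feasible for $R$ in \eqref{eq:star}. It follows that the integer $j$ defined from $R'$ satisfies
\[
\Delta:=2^{-j-1}\ge\e_*2^{-C\sqrt L}.
\]
Since $L\le Cn^{1/3}$, we have $|T|\ge m+\gamma n/2$ with probability $1-o(1)$. Condition on a value of $\Gc$ for which this holds, and write
\[
X=X^0+V+M\theta.
\]
Here $X^0$ is known, $V$ is the contribution of the middle digits, and $\theta\in[0,\Delta)^T$ lists the new draws. The known zero--one matrix $M$ records the copying. Its columns have disjoint nonempty supports, so $\|Mz\|_2\ge\|z\|_2$ for all $z$.

Let $s\to\infty$ in \eqref{eq:iota}. This shows that the law of $(V,\theta)$, restricted to the event in \eqref{eq:D}, is at most $C^n$ times the uniform law. With a larger $C$, it is therefore at most $C^n$ times the law under which $V$ is uniform and $\theta$ is an independent $\mathcal N(0,\Delta^2I)$ vector.

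Run the measurement scheme under this last law, and reveal $V$. Each row is fixed by the earlier observations. By induction on the rows, the posterior of $\theta$ is Gaussian, with covariance $\Delta^2$ times an orthogonal projection of rank at least $|T|-m\ge\gamma n/2$. The event $\nn{\Xh-X}\le\delta$ confines $\theta$ to a set of Euclidean diameter at most $2\delta\sqrt n$. For $\delta\le c\Delta\sqrt\gamma$, its posterior probability is thus at most
\[
\Big(\frac{C\delta}{\Delta\sqrt\gamma}\Big)^{\gamma n/2}.
\]
Take $\delta=\Delta2^{-C'/\gamma}$ with $C'$ large. The last bound then tends to zero even after multiplication by $C^n$. So, under the true law and on average over $\phi$, the error exceeds $\delta$ with probability at least $3/4-o(1)$. Fixing a suitable $\phi$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:inst}}\label{pf:inst}

We need a simple maximal inequality. Let $\xi_1,\xi_2,\ldots$ be at most $n$ nonnegative random variables with means at most $\alpha$. Applying Markov's inequality once for each dyadic range of $t$ gives
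\begin{equation}\label{eq:max}
\Prob\Big(\sum_{s\le t}\xi_s>\beta t\ \text{ for some }t\Big)\le\frac{2\alpha(1+\log n)}{\beta}.
\end{equation}

\emph{The decoder.} We assign probabilities to the digits of $u_1,\ldots,u_n$ by a variant of the P\'olya tree rule \cite{lavine}. Suppose that the level-$s$ interval of $u_i$ contains $t$ points among the training samples and $u_1,\ldots,u_{i-1}$, and that $t_a$ of these have next digit $a$. Digit $s+1$ of $u_i$ takes the value $a$ with probability $(t_a+1)/(t+2)$ if $t\ge\kappa$, and with probability $1/2$ otherwise.

Let $2^{-\lambda_b(u)}$ be the product of these probabilities over the first $b$ digits of all coordinates. For $s\le b$, the numbers $2^{-(\lambda_b(u)-\lambda_s(u))}$ sum to one over all $u\in\Xc_b^n$ with a given $[u]_s$.

For $0\le j\le b\le n$, say that $u\in\Xc_b^n$ is \emph{certified to level $j$} if
\begin{equation}\label{eq:cert}
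\nn{Au-Y}\le2^{1-b},\qquad\lambda_b(u)-\lambda_s(u)\le m(b-s)-C_3n\quad\text{for all }0\le s\le j,
\end{equation}
where $C_3=C_3(R)$ is large. The decoder searches over $b$ and $u$, and returns a vector certified to the highest level. It returns zero if no vector is certified.

\emph{Part a).} Condition on the signal and the training data, and fix $s\le b$. By (F2), at most $C^n2^{m(b-s)-C_3n}$ vectors $u$ with $\nn{u-X}\le2^{-s}$ satisfy the second inequality of \eqref{eq:cert} at $s$. If $\nn{u-X}>2^{-s-1}$, then by (F1) the first inequality holds with probability at most $(C2^{s-b})^m$. Take a union bound over $u$, $s$ and $b$. With probability $1-o(1)$, every vector certified to a level $j$ is within $2^{-j}$ of $X$.

It remains to certify the truth. Write $d(s)=d_{S/\kappa^3}(s)$ and $J=J(R-\gamma,S/\kappa^3)$. Call $I$ \emph{heavy} if $P(I)\ge\kappa^3/S$. Let $g_{i,s}$ be the code length of digit $s+1$ of $X_i$.

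For a binary source with probabilities $p_a$ and $t$ samples, the binomial formula gives $\E[p_a/(t_a+1)]\le1/(t+1)$. This has two consequences. First, $\E\,2^{g_{i,s}}\le4$, so $\E g_{i,s}^2\le C$. Second, by Jensen's inequality, the rule $(t_a+1)/(t+2)$ has expected Kullback--Leibler error at most $\log\frac{t+2}{t+1}\le\frac2{t+1}$.

Given the training data and $X_1^{i-1}$, the mean of $g_{i,s}$ is at most $d(s)+\zeta_{i,s}$. Here $\zeta_{i,s}\ge0$ is the sum of two terms:
\begin{itemize}
\item the Kullback--Leibler errors on the intervals with at least $\kappa$ points, weighted by $P(I)$;
\item the total mass of the heavy intervals with fewer than $\kappa$ points.
\end{itemize}
The first term has mean at most $2/\kappa$. If $i\ge1+n/\kappa$, a heavy interval has expected count at least $\kappa^2$. By Chebyshev's inequality, the second term then has mean at most $C/\kappa^2$. For smaller $i$ it is at most one. The deviations of the $g_{i,s}$ from their conditional means are martingale differences in $i$, with bounded variance. Therefore
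\[
\E\Big(\frac1n\sum_ig_{i,s}-d(s)\Big)_+\le\frac C\kappa+\frac C{\sqrt n}\le\frac{C'}{\log^2n}.
\]
Because $J$ maximizes \eqref{eq:pot} at rate $R-\gamma$, we have $\sum_{s\le s'<J}d(s')\le(R-\gamma)(J-s)$ for all $s\le J$. Apply \eqref{eq:max} to the levels $J-1,J-2,\ldots,0$. With probability $1-o(1)$,
\[
\lambda_J(X)-\lambda_s(X)\le n(R-\gamma/2)(J-s)\quad\text{for all }s\le J.
\]
Let $r=\lceil2C_3/\gamma\rceil$. If $J\ge r$, this bound and (F3) show that $[X]_J$ is certified to level $J-r$. The error is then at most $2^{r-J}$. If $J<r$, that bound is trivial.

\emph{Part b).} Now write $d(s)=d_{\kappa S}(s)$ and $j=J(R+\gamma,\kappa S)$. Call $I$ \emph{heavy} if $P(I)\ge1/(\kappa S)$, and \emph{light} otherwise. Let $r=\lceil4C_2/\gamma\rceil$. If $j+r>B$, then $\sigma\ge2^{-j-r}$ and we are done. So assume $j+r\le B$.

Choose the rearrangement by independent fair flips at all nodes. Generate the signal and the training data by applying it to $S$ independent samples from $P$. Let $U_i$ be the sample that gives $X_i$, and let $I_i$ be the largest light interval containing $U_i$, if there is one. Say that $i$ \emph{collides} if $I_i$ contains another of the $S$ samples. This has probability at most $1/\kappa$. So, with probability $1-o(1)$, at most $\gamma n/4$ indices collide.

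If the level-$s$ interval of $U_i$ is heavy, let $g_{i,s}$ be minus the logarithm of the conditional $P$-probability of the next digit of $U_i$. Otherwise let $g_{i,s}=1$. For each $s$, these variables are i.i.d.\ in $i$, with mean $d(s)$ and bounded variance.

Let $\Gc$ consist of the training data, $[X]_j$, and the flips at heavy intervals. Fix $b\ge j$. Given $\Gc$, the vector $[X]_b$ determines the path of each $U_i$ down to $I_i$ or to level $b$, whichever comes first. Beyond level $j$, these paths are conditionally independent and follow $P$. Now condition on the paths as well. If $i$ does not collide, the digits of $X_i$ beyond both $I_i$ and level $j$ involve flips that affect nothing else observed. They are therefore independent fair bits. Multiplying the conditional probabilities gives
\[
\iota_b\ge\sum_{s=j}^{b-1}\sum_{i=1}^ng_{i,s}-(b-j)\,|\{i:i\text{ collides}\}|.
\]
Because $j$ maximizes \eqref{eq:pot} at rate $R+\gamma$, we have $\sum_{j\le s<b}d(s)\ge(R+\gamma)(b-j)$ for all $b\in[j,B]$. Apply \eqref{eq:max} to the variables $|\frac1n\sum_ig_{i,s}-d(s)|$, $s\ge j$, whose means are at most $C/\sqrt n$. With probability $1-o(1)$,
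\[
\iota_b\ge n(R+\gamma/2)(b-j)\quad\text{for all }b\in[j,B].
\]
By the choice of $r$, this implies \eqref{eq:frost} for large $n$. Lemma \ref{lem:conv} shows that the error exceeds $2^{-j-r}$ with probability $1-o(1)$, on average over the flips. Hence this holds for some fixed rearrangement. \hfill$\square$

\section{Conclusion}\label{sec:conc}

Universal and Bayesian compressed sensing share a threshold, but their errors can be of very different orders. We have determined the minimax error up to constants as a function of block length, training size and noise level. L-MEP and Q-MAP attain it, provided that the quantization is fine enough and the learned weights are clipped. For memoryless sources, the cost of learning is described distribution by distribution: intervals that the data are unlikely to visit behave as if they had full dimension.

The results are information theoretic, since all the decoders involve a combinatorial search. Whether efficient algorithms can attain these rates is not addressed. Two further problems remain: extending Theorem \ref{thm:inst} to sources with memory, and finding the minimax error when the conditional entropies of several orders are constrained at once.

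\begin{thebibliography}{18}
\bibitem{qmap} S.~Jalali and A.~Maleki. New approach to Bayesian high-dimensional linear regression. \emph{Information and Inference}, 7(4), 2018.
\bibitem{zbd} J.~Zhu, D.~Baron, and M.~F. Duarte. Recovery from linear measurements with complexity-matching universal signal estimation. \emph{IEEE Trans. Signal Process.}, 63(6):1512--1527, 2015.
\bibitem{jp} S.~Jalali and H.~V. Poor. Universal compressed sensing for almost lossless recovery. \emph{IEEE Trans. Inform. Theory}, 63(5):2933--2953, 2017.
\bibitem{jmb} S.~Jalali, A.~Maleki, and R.~G. Baraniuk. Minimum complexity pursuit for universal compressed sensing. \emph{IEEE Trans. Inform. Theory}, 60(4):2253--2268, 2014.
\bibitem{links} S.~Jalali. Theoretical links between universal and Bayesian compressed sensing algorithms. arXiv preprint, January 2018.
\bibitem{wv} Y.~Wu and S.~Verd\'u. R\'enyi information dimension: Fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory}, 56(8), 2010.
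\bibitem{gs} Y.~Gutman and A.~\'Spiewak. Optimal compressed sensing for mixing stochastic processes. arXiv:2507.23175, 2025.
\bibitem{jm} S.~Jalali and A.~Maleki. From compression to compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 40(2), 2016.
\bibitem{rjep} F.~E. Rezagah, S.~Jalali, E.~Erkip, and H.~V. Poor. Compression-based compressed sensing. \emph{IEEE Trans. Inform. Theory}, 63(10):6735--6752, 2017.
\bibitem{jkdp} A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price. Instance-optimal compressed sensing via posterior sampling. In \emph{Proc. ICML}, 2021. arXiv:2106.11438.
\bibitem{lecam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1(1), 1973.
\bibitem{osz} A.~Orlitsky, N.~P. Santhanam, and J.~Zhang. Universal compression of memoryless sources over unknown alphabets. \emph{IEEE Trans. Inform. Theory}, 50(7), 2004.
\bibitem{kaufman} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.
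\bibitem{good} I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.
\bibitem{ward} R.~Ward. Compressed sensing with cross validation. \emph{IEEE Trans. Inform. Theory}, 55(12), 2009.
\bibitem{os} A.~Orlitsky and A.~T. Suresh. Competitive distribution estimation: Why is Good--Turing good. In \emph{Proc. NIPS}, 2015.
\bibitem{vv} G.~Valiant and P.~Valiant. Instance optimal learning of discrete distributions. In \emph{Proc. STOC}, 2016.
\bibitem{lavine} M.~Lavine. Some aspects of P\'olya tree distributions for statistical modelling. \emph{Ann. Statist.}, 20(3), 1992.
\end{thebibliography}
\end{document}
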